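\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Supp}{\mathcal{S}}
\newcommand{\Otag}{\text{\tt O}}

\title{Recovering the True Tagger with the Expected Entity Ratio Loss:\\ A Short Proof via Set Inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{effland2021} that marginal likelihood, combined with the Expected Entity Ratio loss, recovers the true tagger from incomplete annotations in the large-sample limit. When taggings are read as sets, the true tagging of a sentence is the union of its possible annotations. A model with zero likelihood loss therefore outputs only supersets of the truth, and its remaining loss counts the surplus tags. This identifies the minimizers exactly, with no auxiliary lemma, no token marginals and no argument by contradiction. We also show that the large-sample limit is needed: at every fixed sample size the statement has a counterexample.
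\end{abstract}

\section{Introduction}

Training data for named entity recognition (NER) is often incomplete: the marked entities are right, but others have been overlooked. \citet{effland2021} train on such data by adding two losses. One is the negative log-likelihood of the marked tags. The other, the Expected Entity Ratio (EER) loss, compares the model's rate of entity tags with a target. Their main theorem (Theorem~2 of their paper) says that with the right target and unlimited data, every minimizer of the sum is the true tagger.

Their proof works one token at a time. It first notes that the true tagger has zero loss. A lemma, proved by contradiction, then determines the marginals of a minimizer at entity positions, and a second contradiction determines them at the other positions. A last step, left implicit, passes from these marginals to the distribution over sequences.

We work with whole taggings, ordered by inclusion, and use the fact that
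\begin{quote}
\emph{a set contains every member of a family exactly when it contains their union.}
\end{quote}
This fact takes the place of the lemma. A single evaluation of the loss takes the place of the other three steps, and shows at once that the true tagger has zero loss and that nothing else does. The roles of the two losses, one for recall and one for precision, are those described by Effland and Collins. Our contribution is the shorter deduction, given in full in Appendix~\ref{app:main}.

\section{Related Works}

The objective, the assumptions and the theorem are due to \citet{effland2021}, whose proof is the only earlier one we know of. Their objective builds on the marginal likelihood training of \citet{tsuboi2008}, and \citet{mayhew2019} had earlier used the entity ratio as a constraint. \citet{cole2021} independently combine a positive-only likelihood with a penalty on the expected number of labels, for multi-label classification.

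The principle behind the theorem is older. In learning from positive and unlabeled data, \citet{liu2002} seek a classifier that accepts the labeled positives and as few other examples as possible; see \citet{bekker2020} for a survey. Choosing the smallest concept that contains the positive examples is also a classical rule in learning theory \citep{natarajan1987}. Our proof applies this viewpoint to the taggings of each sentence, but uses no result from these works.

\section{Methods}

We fix notation in \S~\ref{ss:setup}, recall the losses in \S~\ref{ss:losses}, and state the theorem in \S~\ref{ss:obj}. In \S~\ref{ss:fixed}, which the proof does not use, we explain why the theorem has to be read in the large-sample limit.

\subsection{Problem Setup and Notation}
\label{ss:setup}

Let $\X$ be a finite set of words and $\Y$ a finite set of tags that includes the non-entity tag $\Otag$. A sentence $x$ is a sequence of $n_x\geq 1$ words, and a tagging of $x$ is an element of $\Y^{n_x}$. Sentences and their true taggings follow a distribution $p_{X,Y}$, and $\Supp=\{x: p_X(x)>0\}$, which may be infinite. For each $\theta$ in an arbitrary set $\Theta$, the model gives a distribution $p(y|x;\theta)$ over the taggings of $x$. We call $\theta$ \emph{correct} if $p(\cdot|x;\theta)=p_{Y|X}(\cdot|x)$ for all $x\in\Supp$.

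A tagging $y$ of a given sentence is determined by its entity tags, so we identify it with the set
\[
\{(i,y_i) : y_i\neq\Otag\}.
\]
Then $|y|$ is the number of entity tags. A partial annotation $a$ is a tagging in which $\Otag$ means ``unobserved''. Thus $y$ agrees with the observed tags of $a$ exactly when $y\supseteq a$.

\subsection{Marginal Tag Loss and Expected Entity Ratio Loss}
\label{ss:losses}

On a partially annotated sample $\D^m=\{(x^k,a^k)\}_{k=1}^m$, the marginal tag loss and the model's entity ratio are
\[
L_p(\theta;\D^m)=\frac1m\sum_{k=1}^m-\log\sum_{y\supseteq a^k}p(y|x^k;\theta),
\qquad
\hat\rho_\theta=\frac{\sum_k\sum_y p(y|x^k;\theta)\,|y|}{\sum_k n_{x^k}},
\]
where $-\log 0=\infty$. Adding the EER loss, with target $\rho$, margin $\gamma\geq0$ and weight $\lambda_u$, gives
\[
L(\theta;\D^m)=L_p(\theta;\D^m)+\lambda_u\max\{0,\,|\hat\rho_\theta-\rho|-\gamma\}.
\]

\subsection{Combined Objective and Consistency}
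\label{ss:obj}

The hypotheses are those of \citet{effland2021}.

\begin{assumption}
\label{ass:main}
The data and the model satisfy the following.
\begin{description}
\item[(a)] Each $x\in\Supp$ has a tagging $t_x$ with $p_{Y|X}(t_x|x)=1$.
\item[(b)] Some $\theta\in\Theta$ is correct.
\item[(c)] Training pairs are drawn independently from $p_X(x)\,\tilde p(a|x)$, where for each $x\in\Supp$ and each position $i$:

{\rm(c1)} if the true tag at $i$ is $\Otag$, then $a_i=\Otag$ with probability one;

{\rm(c2)} if the true tag at $i$ is $e\neq\Otag$, then $a_i\in\{e,\Otag\}$ with probability one, and $a_i=e$ with positive probability.
\end{description}
\end{assumption}

The marginal probabilities of an entity tag, under the model and under the truth, are
\[
\rho_\theta=\sum_{x\in\Supp}w(x)\sum_y p(y|x;\theta)\,|y|,
\qquad
\rho^*=\sum_{x\in\Supp}w(x)\,|t_x|,
\]
where $w(x)$ is the probability of drawing any one given token of $x$. Pooling all tokens, as $\hat\rho_\theta$ does, gives $w(x)=p_X(x)/\E[n_x]$ and presupposes a finite mean length. We allow any weights $w(x)>0$ with $\sum_x w(x)n_x=1$. This also covers $w(x)=p_X(x)/n_x$, which needs no condition on lengths.

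With $\rho=\rho^*$ and $\gamma=0$, the large-sample objective is
\begin{equation}
\label{eqn:limit}
L^\infty(\theta)=\E_{x,a}\Big[-\log\sum_{y\supseteq a}p(y|x;\theta)\Big]+\lambda_u\,|\rho_\theta-\rho^*|.
\end{equation}
For pooled tokens this is $\lim_{m\to\infty}\E[L(\theta;\D^m)]$. Indeed, the first term equals $\E[L_p(\theta;\D^m)]$ for every $m$, and the bounded variable $\hat\rho_\theta$ tends to $\rho_\theta$ almost surely by the law of large numbers.

\begin{theorem}[\citealp{effland2021}]
\label{thm:main}
Let Assumption~\ref{ass:main} hold and let $\lambda_u>0$. Then $\theta$ minimizes $L^\infty$ over $\Theta$ if and only if
\[
p(y|x;\theta)=p_{Y|X}(y|x)\quad\text{for all $x\in\Supp$ and all taggings $y$ of $x$.}
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. It shows that on models with zero marginal tag loss, $L^\infty$ is simply $\lambda_u$ times the number of false entity tags per token.

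The proof applies unchanged to any margin with $\rho+\gamma=\rho^*$. Those models have $\rho_\theta\geq\rho^*$, so their hinge $\max\{0,|\rho_\theta-\rho|-\gamma\}$ is still $\rho_\theta-\rho^*$. This is in line with the experimental finding of \citet{effland2021} that the lower end of the interval $[\rho-\gamma,\rho+\gamma]$ matters little.

\subsection{Fixed Sample Sizes}
\label{ss:fixed}

Effland and Collins present their theorem as a statement about infinite data, but their displayed definition of $L^\infty$ omits the limit. Taken literally, it is
\[
F_m(\theta)=\E[L(\theta;\D^m)],\qquad \rho=\rho^*,\quad\gamma=0.
\]
Their proof uses that a correct parameter has zero loss. This is true of Eqn.~\ref{eqn:limit}, but generally false of $F_m$, because the true entity ratio of a finite sample fluctuates around $\rho^*$. The next result shows that our argument covers $F_m$ whenever that step is valid, and that otherwise the statement itself can fail.

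\begin{proposition}
\label{prop:fixed}
Fix $m\geq1$ and $\lambda_u>0$.
\begin{description}
\item[(i)] Under Assumption~\ref{ass:main}, if $F_m$ vanishes at a correct parameter, then every minimizer of $F_m$ is correct. The conclusion holds without this proviso if the target $\rho$ is taken to be the true entity ratio of each sample.
\item[(ii)] There is an instance of Assumption~\ref{ass:main} in which, with the constant target $\rho^*$, the unique minimizer of $F_m$ is not correct.
\end{description}
\end{proposition}

We prove this in Appendix~\ref{app:fixed}.

\section{Conclusions}

The recovery theorem for the EER loss rests on two facts: the truth is the union of the possible annotations, and a proper superset of a finite set is larger. Neither refers to sequences, so the same proof applies when the outputs are finite sets of nested spans or of relations. Like the original theorem, the result concerns exact minimizers of the limiting objective and gives no rate of convergence.

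\appendix

\section{Appendix: Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
We consider only sentences $x$, annotations $a$ and model outputs $y$ of positive probability. By (c), every annotation of $x$ is a subset of $t_x$ and every element of $t_x$ lies in one of them, so their union is $t_x$.

Both terms of Eqn.~\ref{eqn:limit} are nonnegative. The first is zero exactly when, for each $x$, every output contains every annotation, that is, contains $t_x$. In that case $|y|-|t_x|=|y\setminus t_x|$, so
\[
L^\infty(\theta)=\lambda_u\sum_{x,y}w(x)\,p(y|x;\theta)\,|y\setminus t_x|,
\]
which is zero exactly when every output equals $t_x$. The zeros of $L^\infty$ are therefore the correct parameters. One exists by (b), so they are the minimizers.
\end{proof}

\section{Appendix: Proof of Proposition~\ref{prop:fixed}}
\label{app:fixed}

\begin{proof}
(i) Let $\theta^*$ be correct with $F_m(\theta^*)=0$. This equality is automatic when the target is the sample's true ratio, since $t_x$ contains every annotation of $x$. A minimizer $\theta$ then also has $F_m(\theta)=0$, so both parameters have zero loss on every sample of positive probability. Take the sample made of $m$ copies of any possible pair $(x,a)$. On it $L_p(\theta;\D^m)=0$ and $\hat\rho_\theta=\rho=\hat\rho_{\theta^*}$, that is,
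\[
\sum_{y\supseteq a}p(y|x;\theta)=1
\qquad\text{and}\qquad
\sum_y p(y|x;\theta)\,|y|=|t_x|.
\]
Hence $L^\infty(\theta)=0$, and $\theta$ is correct by Theorem~\ref{thm:main}.

(ii) Take two equally likely one-word sentences, with true tags $e\neq\Otag$ and $\Otag$, so that $\rho^*=1/2$. Let the annotator mark the entity with probability $\varepsilon=\min\{1,\lambda_u2^{-m}\}$. Let $\Theta$ consist of the true tagger $\theta^*$ and the tagger $\theta'$ that chooses between $e$ and $\Otag$ by a fair coin on both sentences. Assumption~\ref{ass:main} holds.

With probability $2^{1-m}$ all $m$ sampled sentences coincide, and then $|\hat\rho_{\theta^*}-\rho^*|=1/2$. On the other hand, $\hat\rho_{\theta'}=\rho^*$ on every sample. Therefore
\[
F_m(\theta')=\frac{\varepsilon}{2}\log2<\lambda_u2^{-m}\leq F_m(\theta^*).\qedhere
\]
\end{proof}

\end{document}
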